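\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}

\title{The Closure of Noncoercive Diffusion Problems\\ under a Total Variation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

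\begin{document}
\maketitle

\begin{abstract}
We consider the elliptic regularization of a diffusion problem whose coefficient may vanish and has bounded total variation. In dimension three and higher, we determine all possible limits, with no assumption on the geometry of the degeneracy. For any finite number of loads, the limiting states are exactly the solutions of one variational inequality, tested with monotone vector fields. The least total variation needed to reach such a state is that of the limiting coefficient plus an explicit surface term. For all loads at once, the limits are exactly the Dirichlet forms that equal the diffusion energy on smooth functions, dominate it on their domain, and allow jumps only on a set of admissible cost. As a consequence, we identify the limit of the regularized output least-squares problem. It does not depend on the rate of the regularization, and it differs in general from the original noncoercive problem.

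\medskip
\noindent\textbf{2020 Mathematics Subject Classification}\quad 35R30, 49J45, 35B27, 35J70, 31C25
\end{abstract}

\section{Introduction}

A diffusion coefficient must be allowed to vanish whenever the medium may contain insulating parts. The variational problem is then noncoercive, and the usual remedy is to add a small elliptic term. In parameter identification, this is combined with a bound on the total variation, which gives compactness and still permits jumps. This article determines what the resulting scheme converges to.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let $A:=\{a\in BV(\Omega)\mid 0\le a\le1\}$, and write $\TV(a):=|Da|(\Omega)$. Our model is the Neumann problem
\begin{equation}\label{BVP}
-\nabla\cdot(a\nabla u)+u=f\ \text{ in }\Omega,\qquad a\,\partial_nu=0\ \text{ on }\partial\Omega .
\end{equation}
We allow $N$ experiments, so that $f$ and $u$ take values in $\R^N$. The loads are bounded, and we normalize them so that $f$ takes values in $Y:=[0,1]^N$. For $\epsilon>0$, the regularized solution $u=u_\epsilon(a)\in H^1(\Omega;\R^N)$ is defined by
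\begin{equation}\label{RVP}
\int_\Omega(a+\epsilon)\nabla u:\nabla v+\int_\Omega u\cdot v=\int_\Omega f\cdot v,\quad\text{for every }v\in H^1(\Omega;\R^N).
\end{equation}
It takes values in $Y$ by the maximum principle, and $\int(a+\epsilon)|\nabla u|^2\le N|\Omega|$. Given data $u^{\rm ob}_n$, the regularized output least-squares (OLS) problem reads
\begin{equation}\label{OLS}
\min\Big\{J_n(a):=\tfrac12\|u_{\epsilon_n}(a)-u^{\rm ob}_n\|_{L^2}^2+\kappa_n\TV(a)\ \Big|\ a\in A,\ \TV(a)\le c\Big\}.
\end{equation}
Throughout, $\{\epsilon_n\}$ is an arbitrary sequence of positive numbers tending to zero.

Clason, Khan, Sama, and Tammer \cite{CKST} analyzed this scheme in an abstract framework. They proved that its minimizers approach minimizers on the graph of the set-valued parameter-to-solution map, provided that the solution sets are nonempty and their union is bounded in the energy space. Since each solution set is an affine subspace, this hypothesis forces uniqueness, and it fails for \eqref{BVP} in general. This leaves open which set-valued map the regularized maps approach. The difficulty is that an OLS cost depends on the whole state. For the convex energy cost, a degenerate limit can be taken in the coefficient alone, see \cite{HMZ}. Related schemes for cavities are studied in \cite{ABCRV,Ron}.

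Two closure theorems are closest to this question. Without any bound on the coefficients, Camar-Eddine and Seppecher \cite{CS} showed that, in three dimensions, every Dirichlet form vanishing on constants is a limit of diffusion energies in the sense of Mosco \cite{Mos}. At the other extreme is the Neumann sieve, where the insulating sets concentrate on a given $C^1$ hypersurface $K$. The limits then contain a transmission term $\int_K[u]^2\,d\mu$ (Cortesani \cite{Cor}), and every capacitary measure $\mu$ occurs (Dal Maso, Franzina, and Zucco \cite{DFZ}). A bound on the total variation lies between these settings. It controls area, but it provides no hypersurface on which a transmission condition could be posed. The coefficient may vanish on a fractal, and thin insulated channels of negligible area may carry a finite current.

We describe the limits without reference to any interface. The contributions are the following:
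\begin{enumerate}
\item For $d\ge3$, a function $u$ of $SBV$ type is a limit of $u_{\epsilon_n}(a_n)$, with $a_n\to a$ and $\TV(a_n)\le c$, if and only if
\[
\TV(a)+2\int_{S_u}\min\{a^+,a^-\}\,d\Hd\le c
\quad\text{and}\quad
\int_\Omega a\nabla u:\nabla[\Phi(x,u)]\le\int_\Omega(f-u)\cdot\Phi(x,u)
\]
for every field $\Phi(x,t)$ that is monotone in $t$. Here $S_u$ is the discontinuity set of $u$, and $a^\pm$ are the traces of $a$. Oscillating limits are covered by Young measures (Theorems~\ref{T-nec} and~\ref{T-suf}).
\item For $d\ge3$, we characterize the Mosco closure of the diffusion energies under the bound $\TV(a)\le c$ (Theorem~\ref{T-Mosco}).
\item We identify the limit of \eqref{OLS}, and we show by an example that the limit of the reconstructed coefficients need not solve the original problem (Theorem~\ref{T-OLS} and Example~\ref{Ex}).
\end{enumerate}
The conditions in (i) and (ii) are also necessary for $d=2$. We do not prove their sufficiency in that case.

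Several ideas come from earlier work. The factor two in the surface term is known from the relaxation of energies on pairs of sets and functions \cite{BCS}, and our lower bound adapts the chain rule argument of \cite{AM}. The duality between monotone fields and positive semidefinite measures is used for cable webs in \cite{BMMS}; the resulting measure is analogous to the kinetic defect measure of \cite{LPT}. We also use Lipschitz truncation in $SBV$ \cite{Amb}, grids aligned with a diffusion tensor \cite{EGH}, and thin fibers as connections \cite{CS}. The new step is the converse in (i), which realizes every such state at the exact cost.

Section~\ref{S2} defines relaxed solutions and proves necessity. Section~\ref{S3} approximates a relaxed solution by a finite system, and Section~\ref{S4} realizes that system by a single coefficient. Sections~\ref{S5} and~\ref{S6} treat the solution operators and the inverse problem. Section~\ref{S7} lists open questions.

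\section{Relaxed Solutions of the Noncoercive Problem}\label{S2}

We use the standard theory of $BV$ and $SBV$ functions from \cite{AFP}. The symbols $\nabla u$, $S_u$, and $a^\wedge$ denote the approximate gradient, the approximate discontinuity set, and the approximate lower limit. For a set $F$, we write $F^{(1)}$ for its points of density one and $\partial^*F$ for its essential boundary in $\Omega$.

For $a\in A$, set $F_s:=\{a>s\}$. Let $V(a)$ be the space of bounded functions $u$ such that $u1_{F_s}\in SBV(\Omega)$ for a.e.\ $s\in(0,1)$ and $\int a|\nabla u|^2<\infty$. For a Borel set $K\subset\Omega$, define the cost
\[
\cR(a,K):=\TV(a)+2\int_Ka^\wedge\,d\Hd=\int_0^1\Big(\Hd(\partial^*F_s)+2\Hd(K\cap F_s^{(1)})\Big)ds .
\]
For $u\in V(a)^N$, the set $S_u\cap\{a^\wedge>0\}$ is countably rectifiable and does not depend on the values of $u$ on $\{a=0\}$.

On $\{a=0\}$, the energy gives no compactness. We therefore use Young measures, that is, measurable families $\nu=(\nu_x)_{x\in\Omega}$ of probability measures on $Y$. Put
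\[
\dist(v,\nu):=\sup\Big\{\int_\Omega\Big(\phi(x,v(x))-\int_Y\phi(x,t)\,d\nu_x(t)\Big)dx\ \Big|\ |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\},
\]
and write $u_n\to\nu$ if $\dist(u_n,\nu)\to0$. For $Y$-valued functions and $\nu_x=\delta_{u(x)}$, this means $u_n\to u$ in $L^2$.

\begin{definition}
A Young measure $\nu$ is a \emph{relaxed solution} for $a\in A$ if $\nu_x=\delta_{u(x)}$ a.e.\ on $\{a>0\}$ for some $u\in V(a)^N$ with $\cR(a,S_u)<\infty$, and
\begin{equation}\label{Mon}
\int_\Omega a\nabla u:\nabla[\Phi(x,u)]\,dx\le\int_\Omega\int_Y(f(x)-t)\cdot\Phi(x,t)\,d\nu_x(t)\,dx
\end{equation}
for every $\Phi\in C^1(\R^d\times\R^N;\R^N)$ with $\sym D_t\Phi\ge0$ on $\overline\Omega\times Y$.
\end{definition}

\begin{remark}\label{Rem}
Fields independent of $t$ give the weak form of \eqref{BVP}, with the barycenter of $\nu_x$ in the zero-order term. For piecewise smooth $a>0$ and $u$, the remaining content of \eqref{Mon} is the contact law $a\partial_nu=\theta(u^+-u^-)$ on $S_u$, with one $\theta\ge0$ for all $N$ experiments. To see this, integrate by parts and take $\Phi=\varphi(x)Lt$ with $\varphi\ge0$ and $L$ skew or the identity. On an open set where $a=0$, the fields $\varphi(x)(t-g(x))$ with $g\to f$ give $\nu_x=\delta_{f(x)}$.
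\end{remark}

\begin{lemma}\label{L-comp}
Let $a_n\in A$ converge to $a$ in $L^1$ with bounded total variation, and set $b_n:=a_n+\epsilon_n$. Let $u_n\in H^1(\Omega;\R^N)$ be uniformly bounded, with $\sup_n\int b_n|\nabla u_n|^2<\infty$. Then there is $u\in V(a)^N$ with $\cR(a,S_u)\le\liminf\TV(a_n)$ such that, along a subsequence, $u_n\to u$ a.e.\ on $\{a>0\}$ and $\sqrt{b_n}\nabla u_n\rightharpoonup\sqrt a\nabla u$ in $L^2(\{a>0\})$.
\end{lemma}

\begin{proof}
We may assume that $\TV(a_n)$ tends to its lower limit, that $a_n\to a$ a.e., that $|Da_n|$ converges weakly$^*$ to a measure $\mu$ on $\Omega$, and that $\sqrt{b_n}\nabla u_n$ converges weakly in $L^2$. For $g\in C^1(\R^N)$,
\begin{equation}\label{prod}
|D(b_ng(u_n))|\le\|g(u_n)\|_\infty|Da_n|+C_g\,b_n|\nabla u_n|\,dx .
\end{equation}
Hence $b_nu_n$ is bounded in $BV$, and a subsequence of $u_n$ converges a.e.\ on $\{a>0\}$ to some $u$.

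For a.e.\ $s$, the sets $\{b_n>s\}$ converge to $F_s$. By the coarea formula and Fatou's lemma, their perimeters are bounded along a subsequence depending on $s$. The $SBV$ closure theorem \cite[Theorems 4.7 and 4.8]{AFP}, applied to $u_n1_{\{b_n>s\}}$, gives $u1_{F_s}\in SBV$ and $1_{\{b_n>s\}}\nabla u_n\rightharpoonup1_{F_s}\nabla u$. This identifies the weak limit on $\{a>0\}$ and shows that $u\in V(a)^N$.

The last term of \eqref{prod} is bounded in $L^2$. Thus, for $|g|\le1$, the singular part of $|D(ag(u))|$ is at most $\mu$. On $K:=S_u\cap\{a^\wedge>0\}$, this gives $\mu\ge|a^+g(u^+)-a^-g(u^-)|\Hd$. Letting $g$ run through a countable dense family, we obtain
\[
\mu\res K\ge(a^++a^-)\Hd\res K=|Da|\res K+2a^\wedge\Hd\res K .
\]
Since also $\mu\ge|Da|$, we conclude that $\cR(a,S_u)\le\mu(\Omega)\le\lim\TV(a_n)$.
\end{proof}

\begin{theorem}\label{T-nec}
Let $d\ge2$, and let $a_n\in A$ have bounded total variation. Along a subsequence, $a_n\to a$ in $L^1$ and $u_{\epsilon_n}(a_n)\to\nu$. For every such subsequence, $\nu$ is a relaxed solution for $a$ and $\cR(a,S_u)\le\liminf\TV(a_n)$.
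\end{theorem}

\begin{proof}
The subsequence exists by compactness in $BV$ and of Young measures. Apply Lemma~\ref{L-comp} to $u_n:=u_{\epsilon_n}(a_n)$, and test \eqref{RVP} with $\Phi(x,u_n)$:
\[
\int b_n\nabla u_n:D_x\Phi(x,u_n)+\int\big|(\sym D_t\Phi(x,u_n))^{1/2}\sqrt{b_n}\nabla u_n\big|^2=\int(f-u_n)\cdot\Phi(x,u_n).
\]
The first term converges, because $\sqrt{b_n}D_x\Phi(x,u_n)\to\sqrt aD_x\Phi(x,u)$ in $L^2$. In the second, we discard $\{a=0\}$ and use weak lower semicontinuity. This proves \eqref{Mon}.
\end{proof}

\section{Approximation by a Finite System of Sheets}\label{S3}

In this section and the next, $\nu$ is a fixed relaxed solution for $a$. We set
\[
\sigma:=a\nabla u,\qquad\lambda:=|Da|+2a^\wedge\Hd\res S_u,\qquad\cR:=\lambda(\Omega).
\]
We shall split the body into finitely many sheets according to the value of $u$. Each sheet carries a Lipschitz potential, and sheets exchange current only at equal values of $x$. We need two lemmas.

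\begin{lemma}\label{L-level}
For $\xi\in\R^N$ and $t\in\R$, let $\pi_t:=a^\wedge\Hd\res(\partial^*\{\xi\cdot u>t\}\setminus S_u)$. Then $\int_\R\pi_t(B)\,dt=\int_Ba|\nabla(\xi\cdot u)|$ for every Borel set $B$, and $|D(a\sgn(\xi\cdot u-t))|\le\lambda+2\pi_t$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
Apply the coarea formula to $(\xi\cdot u)1_{F_s}\in SBV$ on $B\cap F_s^{(1)}\setminus S_u$, and integrate in $s$. This gives the identity. For a.e.\ $(s,t)$, the function $\sgn(\xi\cdot u-t)1_{F_s}$ has the variation measure
\[
\Hd\res\partial^*F_s+2\Hd\res\big(F_s^{(1)}\cap\partial^*\{\xi\cdot u>t\}\big).
\]
Integration in $s$ gives the inequality.
\end{proof}

\begin{lemma}\label{L-Lusin}
There is a constant $C$ with the following property. For each $\beta\in(0,1)$ and all small $\delta>0$, there is a Borel set $G\subset\{a>0\}$ of Lebesgue points of $u$ such that $\int_{\Omega\setminus G}a\le C\delta^2/\beta$ and
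\[
\min\{|u(x)-u(y)|,\delta\}\le C\beta\delta^{-1}|x-y|,\quad\text{for all }x,y\in G .
\]
\end{lemma}

\begin{proof}
Set $L:=\beta/\delta$ and $r_0:=\delta/L$. Since $\cR<\infty$, we can choose $s_n\in(2^{-n-2},2^{-n-1})$, $n\ge0$, such that the $\R^{1+N}$-valued functions $U_n:=1_{F_{s_n}}(1,u)$ are in $SBV$ and $\sum2^{-n}\Hd(S_{U_n})<\infty$. Let
\[
\mu_n:=\delta\,\Hd\res S_{U_n}+1_{F_{s_n}}|\nabla u|\,dx .
\]
A point $x$ with $2^{-n-1}<a(x)\le2^{-n}$ is put in $G$ if $B(x,2r_0)\subset\Omega$, $x$ is a Lebesgue point of $U_n$, and $\mu_n(B(x,r))\le Lr^d$ for all $r$.

For such $x$, the function $g:=\min\{|U_n-U_n(x)|,\delta\}$ satisfies $|Dg|\le\mu_n$ and $g\ge\min\{|u-u(x)|,\delta\}$. Poincar\'e's inequality on dyadic balls gives $\fint_{B(x,r)}g\le CLr$ for $r\le2r_0$. If $x,y\in G$ and $r=|x-y|\le r_0$, we average the triangle inequality over $B(x,r)\subset B(y,2r)$ and obtain the Lipschitz bound. For $r>r_0$, that bound is trivial.

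Finally, $\sum_n2^{-n}1_{F_{s_n}}\le Ca$. The weak-type estimate for the maximal function yields
\[
\int_{\Omega\setminus G}a\le Cr_0+\frac{C\delta}L+\frac CL\int_{\{|\nabla u|>L/C\}}a|\nabla u|\le\frac{C\delta^2}\beta+o(L^{-2}),\quad\text{as }\delta\to0.\qedhere
\]
\end{proof}

A resistor carries a current $m\in\R^N$ that is a nonnegative multiple of the potential difference $\xi\in\R^N$. We measure the failure of this law by
\begin{equation}\label{q}
q(\xi,m):=|\xi||m|-\xi\cdot m=\inf_{k>0}\frac{|m-k\xi|^2}{2k}.
\end{equation}
This function is sublinear in each variable. For an ordered pair $e=(j,j')$ and a family $(w_j)$, we write $[w]_e:=w_{j'}-w_j$.

\begin{theorem}\label{T-sheets}
For every $\eta\in(0,1)$, there exist
\begin{itemize}[noitemsep]
\item finitely many disjoint open sets $Y_j\subset\R^N$, $j\in\mathcal I$, with $\nu_x(\bigcup Y_j)=1$ for a.e.\ $x$;
\item finitely many edges $e=(j,j')$, each with an $\R^N$-valued measure $m_e$ on $\overline\Omega$;
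\item finitely many cuts $H$, each with signs $\varsigma_H(j)=\pm1$ and a Lipschitz function $\zeta_H:\R^d\to[0,1]$;
\item a Lipschitz map $W(x,\varsigma)\in\R^N$ of $x\in\R^d$ and $\varsigma=(\varsigma_H)$, $|\varsigma_H|\le1$, which satisfies $|W|\le2N$ and does not depend on $\varsigma_H$ where $\zeta_H(x)<1$,
\end{itemize}
with the following properties. Set
\[
w_j:=W(\cdot,\varsigma(j)),\quad P_j:=\{a>0,\ u\in Y_j\},\quad a_j:=a1_{P_j},\quad a_H:=\sum_j\varsigma_H(j)a_j,\quad f_j:=\int_{Y_j}(f-t)\,d\nu_x .
\]
\begin{enumerate}
\item $|w_j(x)-t|\le\eta$ for all $x$ and all $t\in Y_j$, and $\sum_j\int a_j|\nabla w_j-\nabla u|^2\le\eta^2$.
\item For all Lipschitz maps $\Psi_j:\overline\Omega\to\R^N$,
\begin{equation}\label{bal}
\sum_j\int_{P_j}\sigma:\nabla\Psi_j+\sum_e\int[\Psi]_e\cdot dm_e=\sum_j\int_\Omega f_j\cdot\Psi_j .
\end{equation}
\item $\sum_e\big(\int|[w]_e|\,d|m_e|-\int[w]_e\cdot dm_e\big)\le\eta^2$.
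\item Each $a_j$ is in $BV(\Omega)$. There is a measure $\lambda'$ on $\Omega$ of mass at most $\cR+\eta$ such that $\zeta_H|Da_H|+(1-\zeta_H)|Da|\le\lambda'$ for every $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The defect measure.} The difference of the two sides of \eqref{Mon} is linear in $\Phi$ and vanishes when $\sym D_t\Phi=0$ on $\overline\Omega\times Y$. It thus defines a positive functional on a space of continuous symmetric matrix fields that contains the identity. By Krein's extension theorem and the Riesz theorem, it is represented by a positive semidefinite matrix measure $\mathsf M$ on $\overline\Omega\times Y$. Let $\mathsf M_0$ be the image of $a\nabla u\nabla u^T\,dx$ under $x\mapsto(x,u(x))$. Then, for every $\Phi\in C^1$,
\begin{equation}\label{kin}
\int\sigma:D_x\Phi(x,u)\,dx+\int D_t\Phi:d(\mathsf M+\mathsf M_0)=\iint(f-t)\cdot\Phi\,d\nu_x\,dx .
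\end{equation}

Write $\mathsf M=\mathsf B\mu$ with $\mu=\tr\mathsf M$. The quantity $q(\xi,\mathsf B\xi)$ vanishes when $\xi$ is an eigenvector of $\mathsf B$. Approximate $\mathsf B$ in $L^1(\mu)$ by a continuous positive semidefinite field, freeze that field on small sets, and diagonalize it. We obtain finitely many orthonormal bases and a smooth partition of unity on $\R^d\times\R^N$, with bounded derivatives, that has one function for each basis. List all basis vectors as $\xi_k$, the first $N$ forming one basis, and let $\omega_k$ be the function attached to the basis of $\xi_k$. For a sufficiently good approximation,
\begin{equation}\label{frames}
\sum_k\omega_k\,\xi_k\otimes\xi_k=\mathrm{Id},\qquad\sum_k\int\omega_k\,q(\xi_k,\mathsf B\xi_k)\,d\mu\le\eta^2/8 .
\end{equation}
Constants may now depend on these choices. We choose $\beta$ small and then $\delta$ small, and we take $G$ from Lemma~\ref{L-Lusin}. Note that $\int_{\Omega\setminus G}a|\nabla u|^2\to0$ as $\delta\to0$.

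\emph{Step 2: The potentials.} For offsets $\tau=(\tau_k)$ in $(0,\delta)$, put $t_{k,i}:=\tau_k+i\delta$. The hyperplanes $\{\xi_k\cdot t=t_{k,i}\}$ divide $\R^N$ into open cells. Let $Y_j$ be the cells whose closures meet $Y$. For a.e.\ $\tau$, the hyperplanes are distinct, they are null for $\nu_x\,dx$, and Lemma~\ref{L-level} applies to each of them with a finite measure $\pi$. We consider only such $\tau$.

For each interval $[t_{k,i},t_{k,i+1}]$ meeting $[-\sqrt N,\sqrt N]$, truncate $\xi_k\cdot u|_G$ to this interval. Extend the result to a $C\beta/\delta$-Lipschitz function $w_{k,i}$ on $\R^d$ with values in the same interval. The cuts are the pairs $H=(k,i)$ for which both $w_{k,i-1}$ and $w_{k,i}$ are defined. Let $\varsigma_H(j)$ be the sign of $\xi_k\cdot t-t_{k,i}$ on $Y_j$, and set $\Delta_H:=w_{k,i}-w_{k,i-1}$. Then
\begin{equation}\label{Delta}
0\le\Delta_H\le2\delta,\qquad\Delta_H\le|\xi_k\cdot u-t_{k,i}|\ \text{ on }G .
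\end{equation}
With $i_k$ the lowest index for the direction $\xi_k$, define
\[
W_k:=w_{k,i_k}+\sum_{H=(k,i)}\frac{1+\varsigma_H}2\Delta_H,\qquad W^0:=\sum_{k\le N}W_k\xi_k,\qquad W:=\sum_k\omega_k(x,W^0)\,W_k\,\xi_k .
\]
Since $|W_k|\le\sqrt N+\delta$, we have $|W|\le2N$. At $\varsigma=\varsigma(j)$, the function $W_k$ is the $w_{k,i}$ of the slab containing $Y_j$. For $t\in\overline Y_j$, therefore, $|W_k-\xi_k\cdot t|\le\delta$, and \eqref{frames} gives
\begin{equation}\label{wj}
w_j-t=\sum_k\omega_k(x,W^0)(W_k-\xi_k\cdot t)\xi_k .
\end{equation}
Hence $|w_j-t|\le C\delta$ and $\nabla w_j=\sum_k\omega_k\xi_k\otimes\nabla W_k+O(\delta+\beta)$. As $\nabla W_k=\nabla(\xi_k\cdot u)$ a.e.\ on $G\cap P_j$,
\[
\sum_j\int a_j|\nabla w_j-\nabla u|^2\le C(\delta+\beta)^2+C\int_{\Omega\setminus G}a\big(\beta^2\delta^{-2}+|\nabla u|^2\big)\le C\beta+o(1).
\]
This gives (i), with $\eta/2$ in place of $\eta$.

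The edges are the pairs of cells that share a facet $\Gamma_e$. The facet lies in a single cut $H=(k,i)$, and we orient $e$ along $\xi_k$. By \eqref{wj}, for all $t$ within distance $\delta$ of $\Gamma_e$,
\begin{equation}\label{step}
[w]_e(x)=\omega_k(x,t)\Delta_H(x)\,\xi_k+O(\delta\Delta_H(x)).
\end{equation}

\emph{Step 3: The currents.} Let $\varrho_r$ be a mollifier on $\R^N$ of small radius $r$. Put $g_e^r:=\varrho_r*(\mathcal H^{N-1}\res\Gamma_e)$, and let $m_e^r$ be the $x$-marginal of $g_e^r(\mathsf M+\mathsf M_0)\xi_k$. For $\Phi=\sum_j\Psi_j(x)(\varrho_r*1_{Y_j})(t)$, the middle term of \eqref{kin} equals $\sum_e\int[\Psi]_e\cdot dm_e^r$.

Let $g_k^r$ be the mollified surface measure of all hyperplanes $\{\xi_k\cdot t=t_{k,i}\}$, $i\in\mathbb Z$. It dominates the sum of the corresponding $g^r_e$, and its mean over $\tau$ is $1/\delta$ at every point. By \eqref{Delta}, \eqref{step}, and sublinearity, the expression in (iii), formed with $m_e^r$, is at most
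\[
T^r:=\sum_k\int g_k^r\big(2\delta\,\omega_k\,q(\xi_k,\mathsf B\xi_k)+C\delta^2\big)d\mu+C\sum_k\int g_k^r(u)\,(\delta1_{\Omega\setminus G}+r)\,a|\nabla u|^2dx .
\]
The total mass of the $m_e^r$ is at most $L^r:=\sum_k\int g_k^r\,d\tr(\mathsf M+\mathsf M_0)$. Let $\pi_H$ be the measure of Lemma~\ref{L-level} for the cut $H$, and set $\Pi:=2\sum_H\pi_H(\Omega\setminus G)$. The means of $T^r$, $\delta^2L^r$, and $\Pi$ over $\tau$ are at most, respectively,
\[
\frac{\eta^2}4+C\delta+C\int_{\Omega\setminus G}a|\nabla u|^2+\frac{Cr}\delta,\qquad C\delta,\qquad\frac C\delta\int_{\Omega\setminus G}a|\nabla u|\le\frac C{\sqrt\beta}\Big(\int_{\Omega\setminus G}a|\nabla u|^2\Big)^{1/2}.
\]
For small $\delta$, Fatou's lemma gives an offset $\tau$ and a sequence $r\to0$ along which $T^r+\delta^2L^r+\Pi\le\eta^2/2$. Let $m_e$ be weak$^*$ limits of $m_e^r$ along a subsequence. Then \eqref{kin} gives \eqref{bal} for $C^1$ maps, and hence for Lipschitz maps by mollification. Lower semicontinuity gives (iii), with $\eta^2/2$.

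\emph{Step 4: The cuts.} In the definition of $W$, replace $\Delta_H$ by $(\Delta_H-\iota)_+$, and set $\zeta_H:=\min\{1,\Delta_H/\iota\}$. As $\iota\to0$, the change in $w_j$ tends to zero uniformly and in $H^1(\Omega)$. Thus (i) and (iii) hold for small $\iota$.

By \eqref{Delta}, $\zeta_H=0$ at $\pi_H$-a.e.\ point of $G$. Lemma~\ref{L-level} therefore gives the inequality in (iv) with $\lambda':=\lambda+2\sum_H\pi_H\res(\Omega\setminus G)$. Finally, $a_j=\min_H\frac12(a+\varsigma_H(j)a_H)$ belongs to $BV$.
\end{proof}

\section{Realization of Relaxed Solutions}\label{S4}

The following converse of Theorem~\ref{T-nec} is the main result.

\begin{theorem}\label{T-suf}
Let $d\ge3$, let $\nu$ be a relaxed solution for $a\in A$, and let $c>0$ satisfy $\cR(a,S_u)\le c$. Then there are $a_n\in A$ with $\TV(a_n)\le c$ such that
\[
a_n\to a\ \text{in }L^1,\qquad\TV(a_n)\to\cR(a,S_u),\qquad u_{\epsilon_n}(a_n)\to\nu .
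\]
\end{theorem}

If $a=0$, then $a_n=0$ works by Remark~\ref{Rem}, so we assume that $a\ne0$. Fix $\eta$ and a system from Theorem~\ref{T-sheets}. For small $h>0$, we construct $b=b_h\in A$ and $\epsilon(h)>0$ such that, as $h\to0$,
\begin{equation}\label{goal}
b_h\to a\text{ in }L^1,\qquad\TV(b_h)\le\cR+2\eta+o(1),\qquad\sup_{\epsilon\le\epsilon(h)}\dist(u_\epsilon(b_h),\nu)\le C_0\sqrt\eta+o(1).
\end{equation}
Constants $C_0$ depend only on $N$ and $|\Omega|$. Constants $C$ may depend on the system, but not on $h$ or $\epsilon$.

Each sheet receives its own lattice of insulated wires of mesh size $h$. The bulk material carries the current of the locally dominant sheet, and the wires carry all remaining currents. Resistors between the lattices reproduce the measures $m_e$.

\subsection{The Bulk Coefficient}

Local reflections and a partition of unity give a positive linear extension $\Ext:BV(\Omega)\to BV(\R^d)$ with $\Ext1\le1$ and $|D\Ext g|(\partial\Omega)=0$. Let $\Theta_h$ be the probability density proportional to $e^{-|x|/h}$, and write $\bar g:=\Theta_h*\Ext g$. Then $\|\bar g-g\|_{L^1(\Omega)}=O(h)$. For each fixed $R$,
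\begin{equation}\label{Harnack}
0<\bar a(x)\le e^{|x-y|/h}\bar a(y),\qquad\int_{\Omega\cap B(x,Rh)}a\le Ch^d\bar a(x).
\end{equation}
At a.e.\ point of $\{a=0\}$, approximate differentiability \cite[Theorem 3.83]{AFP} gives $\fint_{B(x,r)}a=o(r)$, and hence $\bar a(x)=o(h)$. We can therefore choose $s_h$ such that
\begin{equation}\label{sh}
h^{3/2}\le s_h=o(h),\qquad\bar a/s_h\to0\ \text{ in measure on }\{a=0\}.
\end{equation}
The function $\hat a:=\max\{\bar a,s_h\}\le1$ also satisfies \eqref{Harnack}.

For $\gamma\in(0,1/4]$, define
\[
b^0:=\min_H\big(\zeta_H|\bar a_H|+(1-\zeta_H)\bar a\big),\qquad b^1:=\frac{(b^0-\gamma\bar a)_+}{1-\gamma}\le\bar a .
\]
Both converge to $a$ in $L^1$, since $|a_H|=a$. Moreover,
\[
|\nabla b^0|\le\max_H\big(\zeta_H|\nabla\bar a_H|+(1-\zeta_H)|\nabla\bar a|+|\nabla\zeta_H|(\bar a-|\bar a_H|)\big).
\]
Moving $\zeta_H$ inside the convolution costs $O(h)$ in $L^1$, and the variation outside $\Omega$ contributes $o(1)$. By Theorem~\ref{T-sheets}(iv), $|\nabla b^0|\le\Theta_h*\lambda'$ up to an error $o(1)$ in $L^1(\Omega)$. We fix $\gamma$ so small that
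\begin{equation}\label{TVbulk}
\TV(b^1)\le\cR+2\eta+o(1).
\end{equation}

Let $v^0(x):=W(x,\varsigma^h(x))$, where $\varsigma_H^h$ is the truncation of $\bar a_H/(\gamma\bar a)$ to $[-1,1]$. Where $b^1>0$, each cut satisfies $\zeta_H<1$ or $|\bar a_H|>\gamma\bar a$. Locally, either $W$ does not depend on $\varsigma_H$, or $\varsigma^h_H$ is constant. Hence $|\nabla v^0|\le C$ on $\{b^1>0\}$.

\subsection{An Adapted Partition of Unity}

For $z\in h\mathbb Z^d$, let $Q_z$ be the closed cube with center $z$ and side $h$, and let $B_z:=B(z,Rh)$. Let $\Lambda$ be the set of lattice points whose cubes meet $\overline\Omega$, and $Z$ the set of those with $B(z,R_1h)\subset\Omega$. For $z,z'\in Z$, write $z\sim z'$ if $|z-z'|\le4R_0h$. Since $\Omega$ is Lipschitz, we can fix $R_1\ge d$, then $R_0\ge R_1$, and then $R\ge10R_0$, such that for small $h$:
\begin{itemize}[noitemsep]
\item the balls $B(z,R_0h)$, $z\in Z$, cover $\overline\Omega$;
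\item if $z\sim z'$, a chain of face-adjacent cubes contained in $\Omega\cap B_z$ joins $Q_z$ to $Q_{z'}$.
\end{itemize}
For $B_z\subset\Omega$, set
\[
\alpha_z:=\sum_j\Big(\fint_{B_z}|a_j-\bar a_j(z)|+h\sup_{B_z}|\nabla\bar a_j|+h^{1-d}|Da_j|(B_z)\Big).
\]
The function $\Theta_h*|D\Ext a_j|$ dominates $|\nabla\bar a_j|$ and varies by a bounded factor on $B_z$. Together with $\|\bar a_j-a_j\|_{L^1}\le Ch$, this gives $\sum_zh^{d-1}\alpha_z\le C$.

Call $z\in Z$, and its cube, \emph{empty} if $\bar a(z)\le s_h$. Call $z$ \emph{regular} if $B_z\subset\Omega$, $B_z$ meets no empty cube, and $\alpha_z\le c_0\bar a(z)$, where $c_0:=e^{-R}/(8+8R)$.

At each point, at most one $a_j$ is nonzero. Hence $\bar a(z)-\max_j\bar a_j(z)\le\alpha_z$. A regular $z$ thus has a unique \emph{label} $\ell=\ell(z)$ with $\bar a-\bar a_\ell\le(1+R)\alpha_z\le\bar a/8$ on $B_z$. Consequently,
\begin{equation}\label{reg}
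b^1\ge\bar a/2\quad\text{and}\quad v^0=w_{\ell(z)}\quad\text{on }B_z,
\end{equation}
and regular points $z\sim z'$ have the same label.

Put $\tau_z:=\alpha_z/\bar a(z)$ for regular $z$, and $\tau_z:=1$ for the other points of $\Lambda$. For every lattice point, set
\[
\theta_z:=\max_{z'\in\Lambda}e^{-2|z-z'|/h}\tau_{z'}\in(0,1].
\]
There are $O(h^{1-d})$ points of $\Lambda$ with $B_z\not\subset\Omega$. If $B_z$ meets an empty cube, then $\hat a(z)\le Cs_h$. In all other cases, $\hat a(z)\tau_z\le C\alpha_z$. Using \eqref{Harnack}, we obtain
\begin{equation}\label{budget}
\sum_{z\in\Lambda}h^{d-1}\hat a(z)\theta_z\le C\sum_{z\in\Lambda}h^{d-1}\hat a(z)\tau_z\le C .
\end{equation}

Let $\Omega_h$ be the set of $x\in\Omega$ for which all $z\in Z$ with $|x-z|\le2R_0h$ are regular, and let $\ell(x)$ be their common label. The wires must carry the current on the exceptional set
\[
X_h:=\{a>0\}\setminus\{x\in\Omega_h\mid x\in P_{\ell(x)}\}.
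\]
For regular $z$, we have $\int_{B_z}(a-a_{\ell(z)})\le Ch^d\alpha_z$. Thus \eqref{Harnack} and \eqref{budget} give $\int_{X_h}a\le Ch$. By absolute continuity,
\begin{equation}\label{rh}
|X_h|\to0,\qquad r_h:=\Big(h+\int_{X_h}a|\nabla u|^2\Big)^{1/(4d)}\to0 .
\end{equation}

The exponent in the next lemma is the one that relates the cross-section of a wire to its surface area.

\begin{lemma}\label{L-cap}
Let $p:=(d-1)/(d-2)$. There is a Lipschitz partition of unity $(\varphi_z)_{z\in Z}$ on $\overline\Omega$, with $\varphi_z=0$ outside $B(z,2R_0h)$, such that
\[
\int_{X_h}a|\nabla\varphi_z|^2\le Ch^{d-2}\hat a(z)\theta_z^p .
\]
\end{lemma}

\begin{proof}
Let $z$ be regular with label $\ell$, and put $g:=|a_\ell-\bar a_\ell(z)|+a-a_\ell$. Then $\int_{B_z}g+h|Dg|(B_z)\le Ch^d\alpha_z$. Apply the Sobolev inequality on the spheres $\partial B(z,r)$ and integrate in $r$. For at least half of the radii $r\in(R_0h,2R_0h)$, we get $\fint_{\partial B(z,r)}g^p\le C\alpha_z^p$.

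Where $a\ne a_\ell$, we have $a_\ell=0$ and hence $g\ge\bar a(z)/2$. Therefore $a-a_\ell\le Cg^p\bar a(z)^{1-p}$, and for these radii
\[
\fint_{\partial B(z,r)}(a-a_\ell)\le C\bar a(z)\tau_z^p .
\]
Let $\chi_z$ be the radial function that decreases from $1$ to $0$ at a constant rate on these radii and has zero derivative at the others. If $z\in Z$ is not regular, use all radii in $(R_0h,2R_0h)$. In both cases $|\nabla\chi_z|\le C/h$. Set $\varphi_z:=\chi_z/\sum_{z'}\chi_{z'}$, so that $|\nabla\varphi_z|\le C\sum_{z'\sim z}|\nabla\chi_{z'}|$.

If some $z'\sim z$ is not regular, then $\theta_z\ge1/C$, and the claim follows from \eqref{Harnack}. Otherwise, $a1_{X_h}=a-a_\ell$ on the support of $\varphi_z$, and the claim follows from the estimate on the spheres.
\end{proof}

\subsection{The Network}

\emph{Currents.} For $z\in Z$, regard $m_{e,z}:=\int\varphi_z\,dm_e$ as a flow on the graph with vertex set $\mathcal I$. By \eqref{bal}, its net inflow at $j$ is
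\begin{equation}\label{inflow}
\int\varphi_zf_j-\int_{P_j}\sigma\nabla\varphi_z .
\end{equation}
We first remove its circulation. Choose $k_e>0$ attaining the infimum in \eqref{q} for $([w]_e(z),m_{e,z})$ up to $h^{d+1}$. For the squared norm $\sum_e|m_e|^2/k_e$, let $(I_{e,z})_e$ be the orthogonal projection of $(m_{e,z})_e$ onto the subspace $\{(k_e[t]_e)_e\mid t_j\in\R^N\}$.

The projection preserves the net inflows and does not increase the distance to $(k_e[w]_e(z))_e$. By Theorem~\ref{T-sheets}(iii) and the sublinearity of $q$,
\begin{equation}\label{defect}
\sum_{e,z}q([w]_e(z),I_{e,z})\le\eta^2+o(1).
\end{equation}
Each component of $I_{\cdot,z}$ is a potential flow and so has no cycles. On every edge, it is therefore bounded by the sum of the absolute net inflows. These inflows add up to zero, so for regular $z$ we may omit $j=\ell(z)$ at the cost of a factor two. By \eqref{inflow},
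\begin{equation}\label{I}
\sum_{e,z}|I_{e,z}|\le C\sum_{e,z}|m_{e,z}|\le C,\qquad|I_{e,z}|\le C\int_{X_h}|\sigma||\nabla\varphi_z|+C\int_{X_h\cup\{a=0\}}\varphi_z .
\end{equation}
For $z\notin Z$, set $I_{e,z}:=0$.

\emph{Labels of empty cubes.} Let $\nu_j(x):=\nu_x(Y_j)$. Group the lattice cubes into cubic blocks of $n_0^d$ cubes, where $n_0$ is fixed and $|\mathcal I|n_0^{-d}\le\eta$. In each block consisting of empty cubes, choose labels $\ell(z)$ such that the proportion of each label $j$ differs from the block mean of $\nu_j$ by at most $n_0^{-d}$. Label the other empty cubes arbitrarily. By \eqref{Harnack} and \eqref{sh}, the union of these blocks differs from $\{a=0\}$ by a set of measure $o(1)$.

\emph{Geometry.} Choose points $y_j\in(-1/8,1/8)^d$, $j\in\mathcal I$, in general position. The lattice of sheet $j$ consists of the axis-parallel lines through the nodes $z+hy_j$. For each edge $e=(j,j')$ and each $z$, add the straight link from $z+hy_j$ to $z+hy_{j'}$. Since $d\ge3$, different lattices are disjoint, and each link meets the other links and the lattices only at its endpoints. Let $\mathcal G$ be the union of all lattices and links. Set
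\[
\rho_z:=r_h\,h\,\theta_z^{1/(d-2)},\qquad k_z:=\hat a(z)\rho_z^{d-1}/h=r_h^{d-1}h^{d-2}\hat a(z)\theta_z^p .
\]
Neighboring radii are comparable. We interpolate them by a smooth function $\rho$ with $|\nabla\rho|\le C\rho/h$ that equals $\rho_z$ on the concentric cube $\frac34Q_z$.

The \emph{wires} are the set $\{\dist(\cdot,\mathcal G)<\rho\}$, and $\Sigma:=\{\dist(\cdot,\mathcal G)<2\rho\}$. The middle third of the wire around a link is a cylinder, called a \emph{resistor}. For regular or empty $z$, the \emph{contact} is the ball of radius $4\rho_z$ centered at $z+hy_{\ell(z)}+(h/8,0,\dots,0)$.

\emph{The coefficient.} We define $b$ on $\Omega$ by the first of the following rules that applies:
\begin{enumerate}[noitemsep]
\item On a resistor, $b$ is a constant in $[0,\hat a(z)]$. The conductance $k_{e,z}$ is this constant times the cross-section, divided by the length. We take the largest constant for which $k_{e,z}|[w]_e(z)|\le|I_{e,z}|$.
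\item On the wires and the contacts, $b=\hat a$.
\item On $\Sigma$, $b=0$.
\item In an empty cube, $b=\hat a$ on the concentric cube $(1-r_h)Q_z$, and $b=0$ on the remaining rim.
\item Elsewhere, $b=b^1$.
\end{enumerate}
Then $0\le b\le1$ and $b\to a$ in $L^1$. The new interfaces in $Q_z$, apart from the rims, have area at most $Ch\rho_z^{d-2}$. Since $|\nabla\hat a|\le\hat a/h$,
\[
\TV(b)\le\TV(b^1)+Cr_h^{d-2}\sum_{z\in\Lambda}h^{d-1}\hat a(z)\theta_z+Cs_h/h .
\]
In view of \eqref{TVbulk} and \eqref{budget}, this proves the first two claims in \eqref{goal}.

\emph{The trial potential.} Let $v^1$ equal $v^0$ outside the empty cubes and $w_{\ell(z)}$ on $(1-r_h)Q_z$ for empty $z$, with convex interpolation in the rim. On $\Sigma$, let $v^2:=w_j$ around the lattice of sheet $j$ and around the adjoining thirds of the links. Along a middle third, let $v^2:=w_j+s[w]_e$, where $s$ increases affinely from $0$ to $1$.

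Let $v$ equal $v^2$ on the wires and $v^1$ outside $\Sigma$, with convex interpolation in between. Then $v$ is Lipschitz and $|v|\le2N$. On a contact, $v=w_{\ell(z)}$. On $\{b>0\}$, we can therefore write
\begin{equation}\label{gradv}
\nabla v=F_0+\sum_{e,z}1_{\text{resistor }(e,z)}\,[w]_e(z)\otimes\nabla s,\qquad|F_0|\le C .
\end{equation}

Outside a set of measure $o(1)$, we have $v=w_j$ on $P_j$, and $v=w_{\ell(z)}$ on each empty cube. The choice of the labels and Theorem~\ref{T-sheets}(i) give
\begin{equation}\label{vnu}
\dist(v,\nu)\le C_0\eta+o(1).
\end{equation}

\subsection{The Error Estimate}

Let $\epsilon\le\epsilon(h):=h/(1+\|\nabla v\|_{L^2}^2)$, and set
\[
\psi:=u_\epsilon(b)-v,\qquad E:=\int_\Omega b|\nabla\psi|^2,\qquad E_z:=\int_{\Omega\cap B_z}b|\nabla\psi|^2,\qquad o_z:=\min\{1,(E_z/k_z)^{1/2}\}.
\]
We have $|\psi|\le3N$. By \eqref{gradv} and \eqref{I}, $\int b|\nabla v|^2\le C$, and hence $\sum_zE_z\le CE\le C$. Testing \eqref{RVP} with $\psi$ gives
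\begin{equation}\label{energy}
E+\|\psi\|_{L^2}^2\le\int(f-v)\cdot\psi-\int b\nabla v:\nabla\psi+h .
\end{equation}
To estimate the right-hand side, we build test functions for \eqref{bal} from $\psi$.

\emph{Estimates along the wires.} For $z\in Z$, let $\psi_{j,z}$ be the mean of $\psi$ over $B(z+hy_j,\rho_z)$. Let $\psi^-_{e,z}$ and $\psi^+_{e,z}$ be its means over the initial and final faces of a resistor. In a tube of length comparable to $h$ and radius comparable to $\rho_z$, means over such balls and faces differ by at most $C(h\rho_z^{1-d}\int|\nabla\psi|^2)^{1/2}$. Hence, for $z'\sim z$ and $e=(j,j')$,
\begin{equation}\label{wire}
|\psi_{j,z}-\psi_{j,z'}|+|\psi^-_{e,z}-\psi_{j,z}|+|\psi^+_{e,z}-\psi_{j',z}|\le Co_z .
\end{equation}
For empty $z$, we have $k_z=s_hr_h^{d-1}h^{d-2}\ge h^{d-1/4}$, so that
\begin{equation}\label{empty}
\sum_{z\text{ empty}}h^do_z^2\le Ch^{1/4}.
\end{equation}

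\emph{Estimates in the bulk.} We fill the holes $\Sigma$ by local averaging, as in \cite{ACDP}. Near $x\in\mathcal G$ and at scale $\rho(x)$, the set $\Sigma$ is either a tube of nearly constant radius or one of finitely many junctions of cylinders. Each junction is star-shaped with respect to a ball. These shapes have Lipschitz exteriors, which are connected because $d\ge3$. Poincar\'e's inequality therefore holds on $B(x,8\rho(x))\setminus\Sigma$ with constant $C\rho(x)$ and with the gradient taken over $B(x,C\rho(x))\setminus\Sigma$.

Glue the means over these sets by a partition of unity at scale $\rho$, and join the result to $\psi$ between the distances $2\rho$ and $3\rho$ from $\mathcal G$. We obtain a function $\tilde\psi$, with $|\tilde\psi|\le3N$, that equals $\psi$ beyond the distance $3\rho$ and satisfies
\[
\int_O|\nabla\tilde\psi|^2\le C\int_{O'\setminus\Sigma}|\nabla\psi|^2
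\]
whenever the $Cr_hh$-neighborhood $O'$ of $O$ lies in $\Omega$. Let $\Psi(x):=\fint_{B(x,h)}\tilde\psi$. For regular $z$, \eqref{reg} and \eqref{Harnack} give
\begin{equation}\label{bulk}
\bar a(z)\int_{B(z,4R_0h)}|\nabla\tilde\psi|^2+\int_{B(z,2R_0h)}\big(a|\nabla\Psi|^2+h^{-2}\bar a|\Psi-\tilde\psi|^2\big)\le CE_z .
\end{equation}

The mean of $\psi$ over a contact is within $Co_z$ of $\psi_{\ell(z),z}$, by the estimate in a tube. The same holds for the mean of $\tilde\psi$, because the two functions agree on a fixed fraction of the contact. Means of $\tilde\psi$ at the scales $\rho_z$ and $h$ differ by at most $C(\rho_z^{2-d}\int|\nabla\tilde\psi|^2)^{1/2}$, and $\rho_z^{2-d}\le h\rho_z^{1-d}$. We apply this in $B(z,4R_0h)$ for regular $z$, and in $(1-Cr_h)Q_z$ for empty $z$, to get
\begin{equation}\label{contact}
\sup_{B(z,2R_0h)}|\Psi-\psi_{\ell(z),z}|\le Co_z\quad(z\text{ regular}),\qquad\fint_{Q_z}|\psi-\psi_{\ell(z),z}|\le C(o_z+r_h)\quad(z\text{ empty}).
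\end{equation}

\emph{The test functions.} Define
\[
\Psi_j:=\sum_{z\in Z}\varphi_z\psi_{j,z}+\sum_{z\text{ regular}}\varphi_z(\Psi-\psi_{\ell(z),z}).
\]
These maps are Lipschitz and bounded by $9N$, and $\Psi_{\ell(x)}=\Psi$ near each $x\in\Omega_h$. Combining \eqref{bal}, \eqref{gradv}, and \eqref{energy}, we obtain $E+\|\psi\|_{L^2}^2\le T_1+T_2+T_3+h$, where
\begin{align*}
T_1&:=\sum_j\int_{P_j}\sigma:\nabla\Psi_j-\int bF_0:\nabla\psi,\\
T_2&:=\sum_{e=(j,j')}\sum_{z\in Z}\Big(I_{e,z}\cdot(\psi_{j',z}-\psi_{j,z})-k_{e,z}[w]_e(z)\cdot(\psi^+_{e,z}-\psi^-_{e,z})\Big),\\
T_3&:=\int(f-v)\cdot\psi-\sum_j\int f_j\cdot\Psi_j .
\end{align*}

\emph{The term $T_1$.} Since $\sum\nabla\varphi_z=0$, \eqref{wire} and \eqref{contact} give
\[
|\nabla\Psi_j|\le C\sum_zo_z|\nabla\varphi_z|+\sum_{z\text{ regular}}\varphi_z|\nabla\Psi| .
\]
Lemma~\ref{L-cap} states that $\int_{X_h}a|\nabla\varphi_z|^2\le Cr_h^{1-d}k_z$. By the Cauchy--Schwarz inequality and \eqref{rh},
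\begin{equation}\label{key}
\sum_zo_z\int_{X_h}|\sigma||\nabla\varphi_z|\le C\Big(\int_{X_h}a|\nabla u|^2\Big)^{1/2}\Big(r_h^{1-d}\sum_zk_zo_z^2\Big)^{1/2}\le Cr_h^{2d+(1-d)/2}\to0 .
\end{equation}
Together with \eqref{bulk}, this shows that $X_h$ contributes $o(1)$ to the first sum in $T_1$. For the rest of that sum, we claim that, for every fixed $F\in L^2(a\,dx)$,
\begin{equation}\label{weak}
\int_{\Omega_h\setminus X_h}aF:\nabla\Psi=\int\sqrt aF:\sqrt b\nabla\psi+o(1).
\end{equation}
Both integrals are bounded by $C\|F\|_{L^2(a\,dx)}$, so we may assume that $F$ is bounded. The left-hand side is $\int F_h:\nabla\tilde\psi$, where $F_h$ is the average of $aF1_{\Omega_h\setminus X_h}$ over balls of radius $h$. We have $|F_h|\le C\bar a$ and $F_h/\sqrt{\bar a}\to\sqrt aF$ in $L^2$. By \eqref{bulk}, $\sqrt{\bar a}\nabla\tilde\psi$ is bounded in $L^2$ on the $h$-neighborhood of $\Omega_h$. On $\{a>0\}$, outside a set of measure $o(1)$, we have $\tilde\psi=\psi$ and $\bar a/2\le b\le\bar a$. Since $b/\bar a\to1$ in measure on $\{a>0\}$, \eqref{weak} follows.

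Take $F=\nabla u$. As $\sqrt bF_0\to\sqrt a\sum_j1_{P_j}\nabla w_j$ in $L^2$, Theorem~\ref{T-sheets}(i) gives
\[
T_1\le\eta E^{1/2}+o(1).
\]

\emph{The term $T_2$.} We first note that $\sum_{e,z}|I_{e,z}|o_z\to0$. Indeed, the first term in the bound \eqref{I} for $|I_{e,z}|$ is handled by \eqref{key}. For the second, use $|X_h|\to0$, use \eqref{sh} for nonempty $z$, and use \eqref{empty} for empty $z$.

If the constant on a resistor equals $\hat a(z)$, then $|\psi^+_{e,z}-\psi^-_{e,z}|\le Co_z$, and its summand is at most $C|I_{e,z}|o_z$. Otherwise, $k_{e,z}|[w]_e(z)|=|I_{e,z}|$, so that
\[
|I_{e,z}-k_{e,z}[w]_e(z)|^2=2k_{e,z}\,q([w]_e(z),I_{e,z}).
\]
By \eqref{wire}, the summand is then at most
\[
C|I_{e,z}|o_z+\big(2q([w]_e(z),I_{e,z})\big)^{1/2}k_{e,z}^{1/2}|\psi^+_{e,z}-\psi^-_{e,z}| .
\]
The quantity $k_{e,z}|\psi^+_{e,z}-\psi^-_{e,z}|^2$ is at most the integral of $b|\nabla\psi|^2$ over the resistor. Thus \eqref{defect} gives
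\[
T_2\le2\eta E^{1/2}+o(1).
\]

\emph{The term $T_3$.} Replacing $f_j$ by $\nu_j(f-w_j)$ changes $T_3$ by at most $C_0\eta$. On $P_j$, outside a set of measure $o(1)$, the integrand is then $(f-w_j)\cdot(\tilde\psi-\Psi)$. It is bounded, and it tends to zero in measure by \eqref{bulk}.

It remains to consider the blocks of empty cubes. Fix a lattice point $z_0$ in such a block $\mathcal B$. By \eqref{wire} and \eqref{contact}, the integral over $\mathcal B$ equals
\[
\sum_j\psi_{j,z_0}\cdot\int_{\mathcal B}(1_{\{\ell=j\}}-\nu_j)(f-w_j)+O\Big(\sum_{z\in\mathcal B}h^d(o_z+r_h)\Big).
\]
The error terms add up to $o(1)$ by \eqref{empty}. Replacing $f-w_j$ by its block means also costs $o(1)$ in total. By the choice of the labels, what remains is at most $C_0\eta$. Hence $T_3\le C_0\eta+o(1)$.

\begin{proof}[Proof of Theorem~\ref{T-suf}]
The three estimates give $E+\|\psi\|_{L^2}^2\le3\eta E^{1/2}+C_0\eta+o(1)$, uniformly for $\epsilon\le\epsilon(h)$. Thus $\|\psi\|_{L^2}^2\le C_0\eta+o(1)$, and \eqref{vnu} completes the proof of \eqref{goal}.

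For $\eta=1/i$, choose $h_i$ so small that all errors in \eqref{goal} are below $1/i$. Let $i(n)\to\infty$ so slowly that $\epsilon_n\le\epsilon(h_{i(n)})$ for large $n$, and let $a_n$ be the corresponding coefficient. Then $a_n\to a$, $u_{\epsilon_n}(a_n)\to\nu$, and $\limsup\TV(a_n)\le\cR$. By Theorem~\ref{T-nec}, $\TV(a_n)\to\cR$.

Finally, multiply $a_n$ by $\vartheta_n:=\min\{1,c/\TV(a_n)\}\to1$. Subtracting the two equations \eqref{RVP} shows that the state changes by $O(1-\vartheta_n)$ in $L^2$.
\end{proof}

\section{The Closure of the Set of Solution Operators}\label{S5}

We now treat all scalar loads $f\in L^2(\Omega)$ at once. Let $\cE:L^2(\Omega)\to[0,\infty]$ be a closed quadratic form, and let $\mathsf Gf$ be the minimizer of $\cE(v)+\|v-f\|_{L^2}^2$. The energies $\int(a_n+\epsilon_n)|\nabla v|^2$ converge to $\cE$ in the sense of Mosco if and only if their solution operators converge strongly to $\mathsf G$, see \cite{Mos}. A densely defined $\cE$ is a \emph{Dirichlet form} if truncation to $[0,1]$ does not increase it.

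\begin{theorem}\label{T-Mosco}
Let $d\ge3$, $a\in A$, and $0<c<\infty$. The following statements are equivalent:
\begin{enumerate}
\item There are $a_n\in A$ with $a_n\to a$ in $L^1$ and $\TV(a_n)\le c$ such that $\int(a_n+\epsilon_n)|\nabla v|^2$ converges to $\cE$ in the sense of Mosco.
\item $\cE$ is a Dirichlet form, and $\cE(\varphi)=\int a|\nabla\varphi|^2$ for $\varphi\in C^1(\overline\Omega)$. Moreover, there is a Borel set $K$ with $\cR(a,K)\le c$ such that every bounded $v$ with $\cE(v)<\infty$ satisfies
\[
v\in V(a),\qquad\cE(v)\ge\int_\Omega a|\nabla v|^2,\qquad\int_{S_v\setminus K}a^\wedge\,d\Hd=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Constant sequences give $\cE(\varphi)\le\int a|\nabla\varphi|^2$, and truncation of recovery sequences shows that $\cE$ is a Dirichlet form. Let $v^1,\dots,v^N$ be bounded functions of finite energy. Lemma~\ref{L-comp}, applied to truncated recovery sequences, gives $v^i\in V(a)$, $\cE(v^i)\ge\int a|\nabla v^i|^2$, and $\cR(a,\bigcup S_{v^i})\le c$. For $K$, take a countable union of such sets $S_v$ that maximizes $\int_Ka^\wedge\,d\Hd$.

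Assume (ii). Let $f$ take values in $Y=[0,1]^N$. Then $u:=(\mathsf Gf^1,\dots,\mathsf Gf^N)$ also takes values in $Y$, and $\cR(a,S_u)\le c$. We claim that $\delta_u$ is a relaxed solution.

We first derive a representation of Beurling--Deny type. Since $\cE(1)=0$, the Yosida approximations give finite nonnegative measures $\mathsf J_n$, with absolutely continuous marginals, such that $\cE(v)=\lim\iint(v(x)-v(y))^2\,d\mathsf J_n$ for bounded $v$ \cite[Sections 1.3--1.4]{FOT}. Set $P(x):=(x,u(x))$. The measures $|P(x)-P(y)|^2\mathsf J_n$ have bounded mass. Push them forward to the compact set
\[
\{(\pi,\pi',e)\mid\pi,\pi'\in\overline\Omega\times Y,\ |e|=1,\ \pi-\pi'=|\pi-\pi'|e\},
\]
with $\pi=P(x)$ and $\pi'=P(y)$, and let $\mu$ be a weak$^*$ limit point. The difference quotient of a $C^1$ function $\phi$ extends continuously to this set, with the value $\nabla\phi\cdot e$ where $\pi=\pi'$. Hence
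\[
\cE(\phi\circ P)=\int\nabla\phi\otimes\nabla\phi:d\mathsf D+\int_{\{\pi\ne\pi'\}}\frac{(\phi(\pi)-\phi(\pi'))^2}{|\pi-\pi'|^2}\,d\mu,
\]
where $\mathsf D$ is the $\pi$-marginal of $e\otimes e\,\mu\res\{\pi=\pi'\}$.

Let $\mathsf D_0$ be the image of $a\nabla P\nabla P^T\,dx$ under $P$. Apply the lower bound in (ii) to $\phi=n^{-1}g(\pi)\sin(n\xi\cdot\pi)$ and to $\phi=n^{-1}g(\pi)\cos(n\xi\cdot\pi)$, and add. As $n\to\infty$, the integrals over $\{\pi\ne\pi'\}$ vanish by dominated convergence. Since $g\in C^1$ and $\xi$ are arbitrary, $\mathsf D\ge\mathsf D_0$.

For $\phi=x_i$, the lower bound is an equality. Thus all entries of $\mathsf D-\mathsf D_0$ involving an $x$-direction vanish. For the same reason, $\mu$-a.e.\ pair $\pi\ne\pi'$ has the form $(x,t),(x,t')$. For a monotone field $\Phi$, we have $\int(f-u)\cdot\Phi(x,u)=\sum_i\cE(u^i,\Phi^i\circ P)$, and polarization yields
\begin{multline*}
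\int(f-u)\cdot\Phi(x,u)-\int a\nabla u:\nabla[\Phi(x,u)]\\
=\int D_t\Phi:d(\mathsf D-\mathsf D_0)+\int_{\{t\ne t'\}}\frac{(t-t')\cdot(\Phi(x,t)-\Phi(x,t'))}{|t-t'|^2}\,d\mu\ge0 .
\end{multline*}
This proves the claim.

Now choose $[0,1]$-valued loads $f^1,f^2,\dots$ whose span is dense in $L^2$. Apply Theorem~\ref{T-suf} to the first $N$ of them, and let $N=N(n)\to\infty$ slowly. The resulting solution operators converge on each $f^i$. They are contractions, so they converge strongly to $\mathsf G$.
\end{proof}

\begin{remark}
For $a=1$, the sieve energies $\int_{\Omega\setminus K}|\nabla v|^2+\int_K[v]^2\,d\mu$ of \cite{DFZ} satisfy (ii) with $c=2\Hd(K)$. In Theorem~\ref{T-Mosco}, the set $K$ need not be closed or smooth, and $a$ may vanish on an arbitrary set. In contrast with \cite{CS}, the proof shows that no interaction between distinct points of $\overline\Omega$ can appear.
\end{remark}

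\section{The Limit of the Output Least-Squares Problem}\label{S6}

We return to \eqref{OLS}. Let $u^{\rm ob}_n\to u^{\rm ob}$ in $L^2$, $\kappa_n\ge0$, $\kappa_n\to\kappa$, and $0<c\le\infty$. We assume that $c<\infty$ or $\kappa>0$. The direct method gives a minimizer $a_n$ of \eqref{OLS} for all large $n$. The relaxed problem is to minimize
\begin{equation}\label{ROLS}
J(a,\nu):=\frac12\int_\Omega\int_Y|t-u^{\rm ob}(x)|^2\,d\nu_x(t)\,dx+\kappa\,\cR(a,S_u)
\end{equation}
over all $a\in A$ and all relaxed solutions $\nu$ for $a$ with $\cR(a,S_u)\le c$.

\begin{theorem}\label{T-OLS}
Let $d\ge3$. Then \eqref{ROLS} has a minimizer, and $\min J_n\to\min J$. The sequence $(a_n,u_{\epsilon_n}(a_n))$ has cluster points, and each of them minimizes \eqref{ROLS}. Conversely, every minimizer of \eqref{ROLS} is the limit of admissible coefficients $a_n'$ and their states, with $J_n(a_n')-\min J_n\to0$.
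\end{theorem}

\begin{proof}
The pair $(0,\delta_f)$ is admissible. For any admissible pair $(a,\nu)$, Theorem~\ref{T-suf} gives admissible $a_n'$ with $J_n(a_n')\to J(a,\nu)$. Hence $\limsup\min J_n\le\inf J<\infty$, and $\TV(a_n)$ is bounded. By Theorem~\ref{T-nec}, every subsequence has a further subsequence converging to an admissible pair $(a,\nu)$, and along it $J(a,\nu)\le\liminf J_n(a_n)$. All assertions follow from these two facts.
\end{proof}

\begin{remark}
The scheme of \cite{CKST}, with the $H^1$ inner product as regularizing form, contains further terms of order $\epsilon_n$ and data errors of order $o(\epsilon_n)$. The energy norm of \eqref{RVP} dominates both $\|\cdot\|_{L^2}$ and $\sqrt{\epsilon_n}\|\cdot\|_{H^1}$. These terms therefore change the state by $o(1)$ in $L^2$, uniformly on $A$, and the limit problem is again \eqref{ROLS}.
\end{remark}

The relaxation is needed even when the limiting coefficient is constant.

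\begin{example}\label{Ex}
Let $d\ge3$, $\Omega=(-1,1)\times(0,1)^{d-1}$, $N=1$, $\kappa=0$, and $c=2$. Set
\[
u^{\rm ob}:=\frac12+\frac1{10}\Big(\sin\frac{\pi x_1}2+\sgn x_1\Big),\qquad f:=u^{\rm ob}+\frac{\pi^2}{40}\sin\frac{\pi x_1}2 .
\]
The flux and the jump across $\{x_1=0\}$ are both positive. Hence $\delta_{u^{\rm ob}}$ is a relaxed solution for $a=1$ with cost $2$, and $\min J=0$.

For any minimizer, $\nu=\delta_{u^{\rm ob}}$, and \eqref{Mon} gives $\int(a-1)\cos(\pi x_1/2)\,\partial_1\varphi=0$ for all $\varphi\in C^1(\overline\Omega)$. This forces $a=1$. By Theorem~\ref{T-OLS}, the reconstructed coefficients converge to $1$ and their misfits tend to zero.

The coefficients $(a_n+\epsilon_n)/(1+\epsilon_n)$ are admissible, so the OLS problem over $H^1$ solutions of \eqref{BVP} also has infimum zero. However, its misfit at $a=1$ is positive, because $u^{\rm ob}\notin H^1(\Omega)$. The limit of the regularized minimizers is thus not a minimizer of the original problem.
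\end{example}

\section{Concluding Remarks}\label{S7}

Under a total variation bound, elliptic regularization of \eqref{BVP} converges to the set-valued map defined by \eqref{Mon}. For $d\ge3$, this inequality and the cost $\cR$ describe the limits completely, both for finitely many loads and for the solution operator.

In the plane, Theorem~\ref{T-nec} and the implication from (i) to (ii) in Theorem~\ref{T-Mosco} remain valid. Our converse uses wires that pass each other without meeting, and we do not know whether it holds for $d=2$. It also remains to compute the contingent derivatives of the relaxed solution map and to derive optimality conditions for \eqref{ROLS}.

\end{document}
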